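\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\R{\mathbb R}
\def\sE{\mathsf E}
\def\cS{\mathcal S}
\def\cL{\mathcal L}
\def\cQ{\mathcal Q}
\def\cD{\mathcal D}
\def\yb{\mathbf y}
\def\zb{\mathbf z}
\def\ub{\mathbf u}
\def\vb{\mathbf v}
\def\gb{\mathbf g}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\OO{\mathrm O}
\def\oo{\mathrm o}
\def\OP{\mathrm O_{\mathbb P}}
\def\oP{\mathrm o_{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
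\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{\bf Minimax Estimation and Inference for Spectral Edges of Large Covariance Matrices below the Tracy--Widom Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The right edge of the bulk spectrum of a large sample covariance matrix is the benchmark against which spikes are detected. When the population spectrum is unknown, existing methods locate this edge no more accurately than the Tracy--Widom scale $n^{-2/3}$, so they cannot be used to center the largest eigenvalue. We show that the data contain much more information. For Gaussian data with dimension comparable to the sample size $n$, the minimax error of edge estimation is of exact order $\log n/(n\tau)$, where $\tau$ is the relative distance from the population spectrum to the BBP threshold. This holds from constant $\tau$ down to $\tau=n^{-1/3+\epsilon}$, with no parametric assumption on the spectrum. For fixed $\tau$, we attain the optimal rate with an estimator built from the free cumulants of the sample eigenvalues, which allows non-Gaussian entries and finitely many spikes of arbitrary strength. It is asymptotically normal with an explicit standard error, and gives confidence intervals of the optimal length $\log n/n$. As a consequence, the Tracy--Widom largest-root test becomes fully data-driven and asymptotically exact under an unknown population covariance with a regular edge.
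\end{abstract}

\section{Introduction}

Many decisions in principal component analysis, factor analysis and signal detection come down to whether a sample eigenvalue lies significantly above the bulk of the spectrum. Random matrix theory gives a precise answer in principle. Suppose that we observe $n$ i.i.d.\ vectors
\begin{equation}\label{eq_model}
\yb_i=\Sigma^{1/2}\zb_i\in\R^p,\qquad p\asymp n,
\end{equation}
where $\zb_i$ has standardized i.i.d.\ entries, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q=n^{-1}\sum_i\yb_i\yb_i^\top$. In the absence of spikes, and under a regularity condition,
\begin{equation}\label{eq_TW}
n^{2/3}(\mu_1-\sE)/\gamma\ \Rightarrow\ \mathrm{TW}_1,
\end{equation}
where $\sE$ is the right edge of the generalized Marchenko--Pastur law and $\gamma$ is a scale parameter.

The obstacle to using \eqref{eq_TW} is that $\sE$ depends on all $p$ unknown population eigenvalues, and must be known up to an error $\oo(n^{-2/3})$. The leading sample eigenvalues are the obvious estimates of $\sE$, but they fluctuate on exactly the scale that has to be resolved. Recently, \citet{DHX} made $\sE$ itself the target of inference. They constructed a multiplier-bootstrap confidence interval whose length is of order $n^{-2/3+c}$ for a tuning exponent $c>0$. Their work raises a basic question: how accurately can the edge be estimated, and is $n^{-2/3}$ a limitation of the data or of the methods?

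In this paper we answer this question. For a regular edge the optimal rate is $\log n/n$, and the logarithm cannot be removed. We also determine how the rate deteriorates to $n^{-2/3}$ as the population spectrum approaches the critical window of \citet{BBP}. Section~\ref{sec_lit} reviews earlier work, and Section~\ref{sec_over} describes the results.

\subsection{Summary of related literature}\label{sec_lit}

Three lines of work are relevant. The first establishes \eqref{eq_TW}. The white case is due to \citet{Johnstone}, and general populations were treated by \citet{ElKaroui}, \citet{BPZ}, \citet{LS} and \citet{KY}. In these results $\sE$ and $\gamma$ are population quantities.

The second line seeks feasible procedures. If the bulk belongs to a parametric family, its parameters can be estimated and substituted into $\sE$ \citep{FJ,KML}. Otherwise the usual remedy is to eliminate $\sE$. \citet{Onatski} and \citet{DY} use ratios of eigenvalue gaps. \citet{DL} estimate $\gamma$ consistently and use a single gap; where their construction needs the edge, it is estimated by $\mu_1$. Bootstrap inference for $\sE$ is developed by \citet{DHX} and \citet{Xie}, at scales above $n^{-2/3}$. In a different model, \citet{Li} estimates the Tracy--Widom parameters of a ridge-regularized $F$-matrix from its residual covariance matrix. For the model \eqref{eq_model} with an unrestricted regular bulk, we know of no earlier estimator of $\sE$ with error $\oP(n^{-2/3})$, and of no minimax lower bound.

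The third line supplies our tools. Estimating population spectral moments through free cumulants, or equivalent moment relations, goes back to \citet{RMSE} and \citet{BCY}. Unbiased cycle estimators of these moments are due to \citet{KV}. Polynomial approximation of logarithmic degree and moment-matching priors are classical in functional estimation \citep{LNS,CL}. \citet{OMH} and \citet{Dobriban} showed that the whole sample spectrum carries information about subcritical spikes. Winsorizing the top of the spectrum is one of the devices used by \citet{DGR}. Our resolvent calculation is a quantitative version of the method of \citet{BS04}; see also \citet{NY}, and \citet{LSX} for mesoscopic statistics.

\subsection{Main results and novelties}\label{sec_over}

Our first result, Theorem~\ref{thm_minimax}, identifies the minimax rate. Suppose that the largest population eigenvalue is at most $1-\tau$ times the BBP threshold. Then for Gaussian data the best possible accuracy is of order
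\[
\frac{\log n}{n\tau},\qquad n^{-1/3+\epsilon}\le\tau\le\tau_0 .
\]
Constant $\tau$ is the standard regularity condition behind \eqref{eq_TW}. The lower bound is attained on a family of covariances with a growing number of subcritical spikes. We move these spikes so that the edge shifts while the law of the data barely changes.

Our second result, Theorem~\ref{thm_clt}, concerns the spiked non-Gaussian model of \citet{DHX}, with no separation condition on the spikes. An estimator $\widehat\sE$ computed from $2K$ free cumulants of the sample spectrum, with $K\asymp\log n$, has error $\OP(\log n/n)$. If the spikes are critical or supercritical, then
\[
\frac{n\,\widehat t}{2K}\,(\widehat\sE-\sE)\ \Rightarrow\ \mathcal N(0,1),
\]
where $1/\widehat t$ estimates the BBP threshold. The standard error involves neither the kurtosis of the entries nor any other feature of the population. The BBP threshold and the scale $\gamma$ are also estimated at rate $n^{-1}$, up to logarithms.

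Finally, Corollary~\ref{cor_TW} shows that \eqref{eq_TW} remains true with estimated centering and scale. This gives an asymptotically exact largest-root test and a cutoff for the scree plot. The cutoff detects spikes at distance $n^{-1/3+\epsilon}$ above the threshold, whereas the guarantee of \citet{DHX} requires a distance larger than $n^{-1/6}$.

The estimators are defined in Section~\ref{sec_proc} and the theorems are stated in Section~\ref{sec_theory}. All proofs are given in the supplement.

\section{The proposed procedures}\label{sec_proc}

\subsection{The edge as a function of the spectral moments}

Let $\Sigma_0=\sum_{i=1}^p\sigma_i\vb_i\vb_i^\top$, with $\sigma_1\ge\dots\ge\sigma_p>0$, be the non-spiked part of $\Sigma$. Put $\kappa_k=n^{-1}\tr\Sigma_0^k$ and
\begin{equation}\label{eq_g}
g(t)=\frac1t+\frac1n\sum_{i=1}^p\frac{\sigma_i}{1-\sigma_it}
=\frac1t+\sum_{k\ge1}\kappa_kt^{k-1},
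\end{equation}
where the series converges for $|t|<1/\sigma_1$. The function $g$ is strictly convex on $(0,1/\sigma_1)$ and has a unique minimizer $t_*$ there. The edge and the Tracy--Widom scale are \citep{SC,ElKaroui}
\begin{equation}\label{eq_E}
\sE=g(t_*),\qquad \gamma=\bigl(g''(t_*)/2\bigr)^{1/3},
\end{equation}
and $1/t_*$ is the BBP threshold.

If $\sigma_1t_*\le1-\tau$, the series \eqref{eq_g} converges geometrically at $t_*$. About $\tau^{-1}\log n$ moments then determine $\sE$ up to an error of order $n^{-1}$. Both of our procedures estimate these moments and minimize the resulting series.

\subsection{A cycle estimator for the non-spiked model}\label{sec_cycle}

Suppose that $\Sigma=\Sigma_0$, and write $(n)_k=n(n-1)\cdots(n-k+1)$. An unbiased estimator of $\kappa_k$ is
\[
\widetilde\kappa_k=\frac1{n\,(n)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}
(\yb_{i_1}^\top\yb_{i_2})(\yb_{i_2}^\top\yb_{i_3})\cdots(\yb_{i_k}^\top\yb_{i_1}).
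\]
Take $K=\lceil2\tau^{-1}\log n\rceil$ and define
\begin{equation}\label{eq_cycle}
\widetilde g(t)=\frac1t+\sum_{k=1}^K\widetilde\kappa_kt^{k-1},\qquad
\widetilde\sE=\widetilde g(\widetilde t\,),
\end{equation}
where $\widetilde t$ is the smallest positive zero of $\widetilde g'$. If there is no such zero, set $\widetilde\sE=0$. We use this estimator for the minimax upper bound, because its variance can be controlled even when $\tau$ is small. It is expensive to compute and is not designed to tolerate spikes. The next procedure addresses both points.

\subsection{Edge inference via bias-corrected free cumulants}\label{sec_alg}

From now on, $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of the Gram matrix $(\yb_i^\top\yb_j/n)_{i,j\le n}$, whose nonzero eigenvalues are those of $Q$. Given an integer $K$ and an upper bound $r_0$ for the number of spikes, the procedure has four steps.

\begin{enumerate}
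\item Winsorize the spectrum by setting $\bar\mu_j=\min(\mu_j,\mu_{r_0+1})$, and let $\widehat m(z)=n^{-1}\sum_{j=1}^n(\bar\mu_j-z)^{-1}$. Compute the pilot values
\[
\widehat t_0=-\widehat m(\mu_{r_0+1}+K^{-3}),\qquad
\widehat t_i=-\widehat m(\mu_i+K^{-3}),\quad1\le i\le r_0 .
\]

\item Compute the free cumulants $\widehat\kappa_1,\dots,\widehat\kappa_{2K}$ of $n^{-1}\sum_j\delta_{\bar\mu_j}$. By definition, $1/t+\sum_{k\ge1}\widehat\kappa_kt^{k-1}$ is the inverse function of $-\widehat m(z)$ near $z=\infty$. They are obtained recursively by matching coefficients in
\[
\mathsf M(x)=1+\sum_{k\ge1}\widehat\kappa_k\,\bigl(x\mathsf M(x)\bigr)^k,\qquad
\mathsf M(x)=\frac1n\sum_{j=1}^n\frac1{1-\bar\mu_jx}.
\]

\item Let $\widehat t$ minimize
\begin{equation}\label{eq_ghat}
\widehat g(t)=\frac1t+\sum_{k=1}^K\widehat\kappa_kt^{k-1}-\sum_{k=K+1}^{2K}\widehat\kappa_kt^{k-1}
\end{equation}
over $|t/\widehat t_0-1|\le1/K$, and put $\widehat\gamma=|\widehat g''(\widehat t\,)/2|^{1/3}$.

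\item With $W(x)=(1-x^K)\sum_{k=1}^Kx^k$, estimate the edge by
\begin{equation}\label{eq_Ehat}
\widehat\sE=\widehat g(\widehat t\,)+\frac1{n\widehat t}\sum_{i=1}^{r_0}W(\widehat t_i/\widehat t_0).
\end{equation}
With $z_{\alpha/2}$ the upper $\alpha/2$ standard normal quantile, the confidence interval is
\begin{equation}\label{eq_CI}
\bigl[\widehat\sE^-,\widehat\sE^+\bigr]=\Bigl[\widehat\sE-z_{\alpha/2}\frac{2K}{n\widehat t},\ \widehat\sE+z_{\alpha/2}\frac{2K}{n\widehat t}\Bigr].
\end{equation}
\end{enumerate}

\begin{remark}
The procedure makes two bias corrections. For large $k$, the bias of $\widehat\kappa_kt_*^k$ contains a term of order $n^{-1}$ that is nearly constant in $k$. This term cancels between the two sums in \eqref{eq_ghat}, while the population counterpart of the second sum is negligible. The last term of \eqref{eq_Ehat} removes the remaining bias, which comes from outliers close to the edge. Since $W(1)=0$, winsorizing too many eigenvalues has no first-order effect, and the number of spikes need not be known.
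\end{remark}

Let $\mathsf q_{1-\alpha}$ be the $1-\alpha$ quantile of $\mathrm{TW}_1$. We estimate the number of spikes by
\begin{equation}\label{eq_rhat}
\widehat r=\#\bigl\{i:\ \mu_i>\widehat\sE+n^{-2/3}\,\widehat\gamma\,\mathsf q_{1-\alpha}\bigr\}.
\end{equation}

\section{Theoretical justification}\label{sec_theory}

We fix a constant $L\ge4$ and assume throughout that $L^{-1}\le p/n\le L$. For $0<\tau<1$, let
\[
\cS(\tau)=\bigl\{\Sigma_0:\ L^{-1}\le\sigma_p\le\sigma_1\le L,\quad\sigma_1t_*\le1-\tau\bigr\}.
\]
No further restriction is placed on the eigenvalues or the eigenvectors. In particular, the bulk may have several components and its other edges may be irregular.

\subsection{The minimax rate}

For $0<\alpha<1/2$, define the minimax error at confidence level $1-\alpha$ by
\[
\mathcal R_{n,p}(\tau,\alpha)=\inf\Bigl\{x>0:\ \text{some estimator $T$ satisfies}\ \sup_{\Sigma_0\in\cS(\tau)}\PP_{\Sigma_0}\bigl(|T-\sE|>x\bigr)\le\alpha\Bigr\},
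\]
where under $\PP_{\Sigma_0}$ the observations are i.i.d.\ $\mathcal N(0,\Sigma_0)$.

\begin{theorem}\label{thm_minimax}
Fix $\epsilon>0$ and $0<\alpha<1/2$, and let $\tau_0=1/(24L)$. There are constants $c,C,n_0>0$, depending only on $(L,\epsilon,\alpha)$, such that for all $n\ge n_0$ and $n^{-1/3+\epsilon}\le\tau\le\tau_0$,
\begin{equation}\label{eq_minimax}
c\,\frac{\log n}{n\tau}\ \le\ \mathcal R_{n,p}(\tau,\alpha)\ \le\ C\,\frac{\log n}{n\tau}.
\end{equation}
The upper bound is attained by $\widetilde\sE$ in \eqref{eq_cycle}. Moreover, if a confidence interval for $\sE$ has coverage at least $1-\alpha$ throughout $\cS(\tau)$, then for some $\Sigma_0\in\cS(\tau)$ its length is at least $c\log n/(n\tau)$ with probability at least $1/2-\alpha$.
\end{theorem}

The rate in \eqref{eq_minimax} is $\oo(n^{-2/3})$ over the whole stated range of $\tau$. On the other hand, the classes $\cS(\tau)$ grow as $\tau$ decreases. Hence for $\tau\le n^{-1/3}$ the theorem gives $\mathcal R_{n,p}(\tau,\alpha)\ge n^{-2/3-\epsilon}$ for every $\epsilon>0$ and all large $n$. A polynomial improvement on the Tracy--Widom scale is therefore possible exactly when $\tau$ is polynomially larger than the width $n^{-1/3}$ of the BBP window.

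\subsection{Asymptotic normality of the edge estimator}

We now allow non-Gaussian entries and spikes.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The entries of $\zb_1,\dots,\zb_n$ are real and i.i.d.\ with mean zero and variance one. For each $k$, their $k$-th absolute moment is bounded uniformly in $n$.
\item For a fixed $\tau\in(0,1)$, we have $\Sigma_0\in\cS(\tau)$.
\item For a fixed $r\ge0$, we have $\Sigma=\Sigma_0+\sum_{i=1}^r(\widetilde\sigma_i-\sigma_i)\vb_i\vb_i^\top$, where $\widetilde\sigma_1\ge\dots\ge\widetilde\sigma_r$ and $\widetilde\sigma_i>\sigma_i$.
\item The tuning parameters satisfy $r\le r_0\le K$ and $\tau^{-1}\log n\le K\le(\log n)^{C_0}$ for some constant $C_0$.
\end{enumerate}
\end{assumption}

The spikes may depend on $n$ in any way. They can be equal, subcritical, critical or divergent. The quantities $\sE$, $t_*$ and $\gamma$ always refer to $\Sigma_0$.

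\begin{theorem}\label{thm_clt}
Suppose Assumption~\ref{ass} holds. Then
\begin{equation}\label{eq_clt}
\frac{n\widehat t}{2K}\,(\widehat\sE-\sE)-\mathfrak d_n\ \Rightarrow\ \mathcal N(0,1),
\qquad
\mathfrak d_n=\frac1{2K}\sum_{i\le r:\ \widetilde\sigma_it_*<1}W(\widetilde\sigma_it_*)\in[0,r/2].
\end{equation}
Moreover,
\begin{equation}\label{eq_rates}
\widehat\sE-\sE=\OP(K/n),\qquad\widehat t-t_*=\OP(K^2/n),\qquad\widehat\gamma-\gamma=\OP(K^3/n).
\end{equation}
If $\mathfrak d_n\to0$, then $\PP(\sE\in[\widehat\sE^-,\widehat\sE^+])\to1-\alpha$.
\end{theorem}

The term $\mathfrak d_n$ vanishes if $r=0$, and also if all spikes are at or above the BBP threshold. Since $0\le W(x)\le\min\{K^2(1-x),(1-x)^{-1}\}$ on $[0,1)$, a subcritical spike contributes to $\mathfrak d_n$ in the limit only if its distance to the threshold is of exact order $1/K$. Even then the rates \eqref{eq_rates} hold.

For $K\asymp\log n$, the length of the interval \eqref{eq_CI} has the order of the lower bound in Theorem~\ref{thm_minimax}. If no lower bound on $\tau$ is known, the choice $K=\lceil\log n\log\log n\rceil$ is valid for every fixed $\tau$.

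\subsection{Accuracy and power of the feasible Tracy--Widom test}

Let $\mathrm{TW}_1^{(k)}$ denote the joint limit law of the $k$ largest rescaled GOE eigenvalues.

\begin{corollary}\label{cor_TW}
Suppose Assumption~\ref{ass} holds. If $r\ge1$, suppose also that $\widetilde\sigma_rt_*\ge1+n^{-1/3+\epsilon}$ for some $\epsilon>0$. Then for every fixed $k$,
\[
\Bigl(n^{2/3}(\mu_{r+j}-\widehat\sE)/\widehat\gamma\Bigr)_{j=1}^k\ \Rightarrow\ \mathrm{TW}_1^{(k)} .
\]
If $r\ge1$, then $n^{2/3}(\mu_r-\widehat\sE)/\widehat\gamma\to\infty$ in probability. Consequently, the estimator \eqref{eq_rhat} satisfies $\PP(\widehat r<r)\to0$ and $\PP(\widehat r=r)\to1-\alpha$.
\end{corollary}

Thus the test that rejects the hypothesis $r=k$ when $\widehat r>k$ has asymptotic size exactly $\alpha$, and its power against $r>k$ tends to one.

\begin{remark}
These results are asymptotic. The standard error in \eqref{eq_CI} is small relative to the Tracy--Widom scale only when $K\ll n^{1/3}$, and we make no claim about moderate sample sizes. Theorem~\ref{thm_clt} is proved for fixed $\tau$; vanishing $\tau$ is covered only for Gaussian data without spikes. The mean of the observations is taken to be known.
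\end{remark}

\subsection{Proof strategies}

The upper bounds rest on a gap between two radii. The series \eqref{eq_g} has radius of convergence $1/\sigma_1$. In contrast, the error in estimating $\kappa_k$ is of size $n^{-1}t_*^{-k}$, up to a power of $k$. Thus $t_*$ lies strictly inside the disc of convergence of the signal, and exactly on the boundary of the disc in which the noise can be summed. At this point the truncation bias is about $(1-\tau)^K$, while the noise is only of order $K/n$. Balancing the two gives $K\asymp\tau^{-1}\log n$.

For Gaussian data we prove the noise bound by a Hermite expansion. For general data we linearize the free cumulants and study the resolvent along the curve $z=g(t)$, with $|t|$ slightly smaller than $t_*$. The covariance of the errors has a random walk representation, and the law of large numbers for this walk produces the universal variance in \eqref{eq_clt}.

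For the lower bound, we place many spikes $1+\sqrt{p/n}\,x_i$ in random directions and move the $x_i$ with velocities $v_i$. Put $e_j=\sum_iv_ix_i^{j-1}$. The edge moves at a speed of order $n^{-1}\sum_jje_j$. Gaussian integration by parts shows that the law of the data moves, in total variation, at speed at most $C(\sum_jje_j^2)^{1/2}+\oo(1)$. By Lagrange extrapolation we can make $e_j$ of order $1/K$ for $j\lesssim K\asymp\tau^{-1}\log n$, and rapidly decaying afterwards. The first speed is then of order $K/n$, while the second stays bounded.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

Section~\ref{app_pre} collects preliminary results, Section~\ref{app_main} proves the main theorems, and Section~\ref{app_aux} proves the auxiliary statements. The constants $c,C>0$ may change from line to line. In the proof of Theorem~\ref{thm_minimax}, all constants and $\oo(1)$ terms are uniform in $\tau$ and $\Sigma_0$. Elsewhere they may depend on the constants in Assumption~\ref{ass}. We write $[t^k]F$ for the $k$-th Taylor coefficient of $F$ at zero, and $\langle B\rangle=n^{-1}\tr B$.

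\section{Some preliminary results}\label{app_pre}

\subsection{Properties of the function $g$}

Put $q_i=\sigma_it_*\le1-\tau$ and
\[
a(s,t)=\frac1n\sum_{i=1}^p\frac{\sigma_is}{1-\sigma_is}\,\frac{\sigma_it}{1-\sigma_it},
\qquad\Lambda(s,t)=-\log(1-a(s,t)).
\]
A direct calculation gives
\begin{equation}\label{eq_diff}
g(t)-g(s)=\frac{s-t}{st}\bigl(1-a(s,t)\bigr),\qquad g'(t)=-\frac{1-a(t,t)}{t^2}.
\end{equation}
Thus $a(t_*,t_*)=n^{-1}\sum_iq_i^2/(1-q_i)^2=1$. This implies $(1+\sqrt L)^{-1}\le q_1<1$, so $t_*\asymp1$. Also $g''(t)\ge2t^{-3}\ge c$ on $(0,1/\sigma_1)$. These constants depend only on $L$.

Choose an index $i$ with probability $n^{-1}q_i^2/(1-q_i)^2$. Given $i$, let $S_1,S_1'$ be independent geometric variables with $\PP(S_1=k\mid i)=(1-q_i)q_i^{k-1}$ for $k\ge1$. Then, for $|s|,|t|\le t_*$,
\begin{equation}\label{eq_walk}
a(s,t)=\E\bigl[(s/t_*)^{S_1}(t/t_*)^{S_1'}\bigr],\qquad|a(s,t)|\le|s||t|/t_*^2 .
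\end{equation}
The mean of $S_1$ is
\begin{equation}\label{eq_nu}
\nu:=\E S_1=\frac1n\sum_{i=1}^p\frac{q_i^2}{(1-q_i)^3}\in[1,1/\tau].
\end{equation}

Let $m$ be the Stieltjes transform of the generalized Marchenko--Pastur law associated with the $n\times n$ Gram matrix and the population $\Sigma_0$. For non-real $z$, $m(z)$ is the unique solution of $z=g(-m)$ with $\im m\cdot\im z>0$ \citep{SC}. Taking $s=\bar t$ in \eqref{eq_diff} gives $\im g(t)=-|t|^{-2}(1-a(\bar t,t))\im t$. Hence, for non-real $t$ with $|t|<t_*$,
\begin{equation}\label{eq_disc}
m(g(t))=-t,\qquad|\im g(t)|\ge c\,(1-|t|/t_*)\,|\im t| .
\end{equation}

\subsection{Known results at the edge}

Let $X=n^{-1/2}(\zb_1,\dots,\zb_n)$ and
\[
\cQ=X^\top\Sigma X,\qquad\cQ_0=X^\top\Sigma_0X,\qquad G(z)=(\Sigma_0^{1/2}XX^\top\Sigma_0^{1/2}-z)^{-1}.
\]
The eigenvalues of $\cQ$ are the $\mu_j$. Those of $\cQ_0$ are denoted by $\mu_1^0\ge\dots\ge\mu_n^0$.

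For fixed $\tau$, the function $g$ is analytic and bounded on a disc of fixed radius about $t_*$, and $g''(t_*)\asymp1$. Inverting $g$ locally shows that $|m(z)+t_*|\le C|z-\sE|^{1/2}$ near $\sE$, and that the limiting density is positive on $[\sE-c,\sE)$. So $\sE$ is a regular edge in the sense of \citet[Definition 2.7]{KY}. We use the following consequences of the rigidity estimate, the anisotropic local law and the edge universality in \citet[Theorem 3.14 and Corollary 3.19]{KY}.

\begin{lemma}\label{lem_KY}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[(i)]
\item With probability $1-\oo(1)$, $|\mu_j^0-\sE|\le n^{-1/2}$ for all $j\le K+1$.
\item Fix a small $\epsilon>0$ and let $z=\sE+\ii n^{-2/3+\epsilon}$. For deterministic unit vectors $u,v$, with probability $1-\oo(1)$, $|u^\top(zG(z)+(I-t_*\Sigma_0)^{-1})v|\le n^{-1/3+\epsilon}$.
\item For fixed $k$, $(n^{2/3}(\mu_j^0-\sE)/\gamma)_{j\le k}\Rightarrow\mathrm{TW}_1^{(k)}$.
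\end{enumerate}
\end{lemma}

To handle the spikes, put $V=(\vb_1,\dots,\vb_r)$, $\Theta=\diag(\widetilde\sigma_i-\sigma_i)_{i\le r}$, and
\[
H(z)=V^\top X(\cQ_0-z)^{-1}X^\top V,\qquad M(z)=\Theta^{-1}+H(z).
\]
Since $\cQ=\cQ_0+X^\top V\Theta V^\top X$, we have $\mu_{j+r}\le\mu_j^0\le\mu_j$. We also have
\begin{equation}\label{eq_det}
H_{ij}(z)=\frac{\vb_i^\top(I+zG(z))\vb_j}{\sqrt{\sigma_i\sigma_j}},\qquad
\frac{\det(\cQ-z)}{\det(\cQ_0-z)}=\det\Theta\,\det M(z).
\end{equation}
For real $x$ outside the spectrum of $\cQ_0$, compute the inertia of $\left(\begin{smallmatrix}x-\cQ_0&X^\top V\\V^\top X&\Theta^{-1}\end{smallmatrix}\right)$ through each of its two Schur complements. This gives
\begin{equation}\label{eq_inertia}
\#\{j:\mu_j>x\}=\#\{j:\mu_j^0>x\}+\#\{\text{negative eigenvalues of }M(x)\}.
\end{equation}
Finally, set $t_i=1/\widetilde\sigma_i$ and $H_0(t)=-\diag(t/(1-\sigma_it))_{i\le r}$. Then
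\begin{equation}\label{eq_M0}
\Theta^{-1}+H_0(t)=\diag\bigl(c_i(t)(t_i-t)\bigr),\qquad
c_i(t)=\frac{\widetilde\sigma_i}{(\widetilde\sigma_i-\sigma_i)(1-\sigma_it)} .
\end{equation}
For $|t|\le t_*$ we have $|c_i(t)|\ge1/2$, and $c_i(t)>0$ if $t$ is real.

\subsection{A norm bound for Gaussian polynomials}

Let $P(T)=\sum_{\mathbf k}c_{\mathbf k}T^{\mathbf k}$ be a real polynomial in the entries of $T\in\R^{p\times n}$, in multi-index notation. Its Fischer norm is defined by $\|P\|_{\mathcal F}^2=\sum_{\mathbf k}\mathbf k!\,c_{\mathbf k}^2$. This norm is invariant under orthogonal changes of variables and is increasing in each $|c_{\mathbf k}|$. Homogeneous polynomials of different degrees are orthogonal.

Let $P^{\mathrm H}$ be obtained from $P$ by replacing each monomial with the corresponding product of monic Hermite polynomials. Let $N$ be a standard Gaussian $p\times n$ matrix, let $|\varphi|\le1$, and put $\Phi(T)=\E\varphi(T+N)$. Then
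\begin{equation}\label{eq_hermite}
\E P^{\mathrm H}(N)^2=\|P\|_{\mathcal F}^2,\qquad
|P(\partial)\Phi(T)|=\bigl|\E[P^{\mathrm H}(N)\varphi(T+N)]\bigr|\le\|P\|_{\mathcal F},
\end{equation}
where $\partial=(\partial/\partial T_{ai})$ is the $p\times n$ matrix of partial derivatives.

\begin{lemma}\label{lem_fischer}
Let $B$ be a nonnegative diagonal $p\times p$ matrix and let $\gb\sim\mathcal N(0,I_p)$. For all $j\ge1$,
\[
\bigl\|\tr\bigl((T^\top BT)^j\bigr)\bigr\|_{\mathcal F}^2\le2j\,n^je^{j^2/n}\,\E|B\gb|^{2j}.
\]
\end{lemma}

\subsection{Fluctuations in the non-spiked model}

Call $w:(0,\infty)\to\R$ a \emph{weight} if it is bounded, has finitely many discontinuities and vanishes on $(2,\infty)$. For $F$ analytic near zero, put
\[
\cL_wF=\sum_{k\ge1}w(k/K)\,t_*^k\,[t^{k-1}]F,\qquad W_w(x)=\sum_{k\ge1}w(k/K)x^k .
\]
The procedure of Section~\ref{sec_alg} uses $w_0=\mathbf 1_{(0,1]}-\mathbf 1_{(1,2]}$. For this weight $W_{w_0}=W$, $\int w_0=0$ and $2\int xw_0(x)^2\dd x=4$.

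\begin{lemma}\label{lem_renewal}
Suppose Assumption~\ref{ass} holds and $w$ is a fixed weight. Then
\begin{gather*}
K^{-2}(\cL_w\otimes\cL_w)\,\partial_s\partial_t\Lambda\to\int_0^\infty xw(x)^2\dd x,\qquad
K^{-1}\cL_w\Bigl[\frac{\dd}{\dd t}\Lambda(t,t)\Bigr]\to\int_0^\infty w(x)\dd x,\\
\sup_{0\le x\le1}\bigl|\cL_w[\partial_t\Lambda(xt_*,t)]-W_w(x)\bigr|=\oo(K).
\end{gather*}
\end{lemma}

The linearized errors of the free cumulants of $\cQ_0$ are the Taylor coefficients of
\[
Z(t)=g'(t)\bigl\{\tr(\cQ_0-g(t))^{-1}+nt\bigr\}.
\]
The expression in braces is $\OO(t^2)$ as $t\to0$, so the singularity at zero is removable.

\begin{proposition}\label{prop_Z}
Suppose Assumption~\ref{ass} holds. There is $\epsilon_0>0$ such that the following statements hold with $\delta=n^{-\epsilon_0}$ and $\mathbb D=\{|t|\le(1-3\delta)t_*\}$.
\begin{enumerate}[(i)]
\item With probability $1-\oo(1)$, the set $g(\mathbb D\setminus\{0\})$ contains no eigenvalue of $\cQ_0$, and
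\[
\sup_{t\in\mathbb D}|Z(t)|\le n^{1/8},\qquad\sup_{t\in\mathbb D}\|H(g(t))-H_0(t)\|\le n^{-1/4}.
\]
\item For every fixed weight $w$, $K^{-1}\cL_wZ\Rightarrow\mathcal N\bigl(\frac12\int w(x)\dd x,\ 2\int xw(x)^2\dd x\bigr)$.
\end{enumerate}
\end{proposition}

\section{Technical proofs}\label{app_main}

\subsection{Proof of Theorem \ref{thm_minimax}: the upper bound}

Here $K=\lceil2\tau^{-1}\log n\rceil$, so that $K^3/n\to0$. The main estimate is the following.

\begin{lemma}\label{lem_var}
Under $\PP_{\Sigma_0}$ with $\Sigma_0\in\cS(\tau)$, for all real numbers $w_1,\dots,w_K$,
\[
\E\Bigl(n\sum_{k=1}^Kw_kt_*^k(\widetilde\kappa_k-\kappa_k)\Bigr)^2\le CK^2\max_kw_k^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\max_k|w_k|\le1$ and, by rotation invariance, that $\Sigma_0$ is diagonal. Put $\zeta_i=\zb_i\zb_i^\top-I$. Each cycle in $\widetilde\kappa_k$ equals $\tr\prod_{l=1}^k\Sigma_0(I+\zeta_{i_l})$. Expand the product. A set of $j$ positions on the $k$-cycle with one marked position is specified by that position and a composition of $k$ into $j$ positive parts. Therefore
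\[
n(\widetilde\kappa_k-\kappa_k)=\sum_{j=1}^k\frac{k}{j\,(n)_j}
\sum_{\substack{k_1+\dots+k_j=k\\k_l\ge1}}\ \sum_{i_1,\dots,i_j\ \mathrm{distinct}}
\tr\bigl(\Sigma_0^{k_1}\zeta_{i_1}\cdots\Sigma_0^{k_j}\zeta_{i_j}\bigr).
\]
The entries of $\zeta_i$ are the Hermite versions of those of $\zb_i\zb_i^\top$, and the indices $i_l$ are distinct. So the sum in the lemma equals $\sum_{j=1}^KP_j^{\mathrm H}(\zb_1,\dots,\zb_n)$, where $P_j$ is homogeneous of degree $2j$. Its second moment is $\sum_j\|P_j\|_{\mathcal F}^2$.

For $|\lambda|\le\tau/2$, let $B_\lambda=\diag(b_i)$ with $b_i=q_ie^\lambda/(1-q_ie^\lambda)$. Suppose that
\begin{equation}\label{eq_tilt}
k\,\mathbf 1\{k\le K\}\le A e^{\lambda k}\qquad\text{for all }k\ge1 .
\end{equation}
Summing the geometric series over $k_1,\dots,k_j$, we see that the coefficients of $P_j$ are bounded in absolute value by those of $A\{j(n)_j\}^{-1}\tr((T^\top B_\lambda T)^j)$.

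For $|\lambda|\le\tau/2$ we have $1-q_ie^\lambda\asymp1-q_i$. With $\nu$ as in \eqref{eq_nu} and $a_\lambda=n^{-1}\sum_ib_i^2$, it follows that
\[
a_0=1,\qquad a_\lambda\asymp1,\qquad\frac{\dd}{\dd\lambda}\log a_\lambda\asymp\nu,\qquad
\max_ib_i^2\le\frac C{\tau^2},\qquad\sum_ib_i^4\le\frac{Cn\nu}\tau .
\]
We use $(1+x)^j\le e^{jx}$ for $x\ge-1$, and $\E e^{x(\chi_1^2-1)}\le e^{2x^2}$ for $|x|\le1/4$. Since $K/(n\tau^2)\to0$, for $j\le K$ we obtain
\[
\E|B_\lambda\gb|^{2j}\le(na_\lambda)^j\,\E\exp\Bigl(\frac j{na_\lambda}\sum_ib_i^2(\gb_i^2-1)\Bigr)
\le(na_\lambda)^j\exp\Bigl(\frac{Cj^2\nu}{n\tau}\Bigr).
\]
Moreover, $j^2\nu/(n\tau)\le(K^3/n)\,j\nu/K$ and $(n)_j\ge n^j/2$. Lemma~\ref{lem_fischer} now gives
\[
\|P_j\|_{\mathcal F}^2\le\frac{CA^2}j\exp\bigl(j\log a_\lambda+\oo(1)\,j\nu/K\bigr).
\]

If $j\nu\le K$, choose $\lambda=\min\{\tau/2,1/(j\nu)\}$ and $A=1/\lambda$ in \eqref{eq_tilt}. The bound becomes $C(\tau^{-2}+j^2\nu^2)/j$. Its sum over these $j$ is at most $C(\tau^{-2}\log K+K^2)\le CK^2$.

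If $j\nu>K$, choose $\lambda=-1/K$ and $A=eK$. The bound becomes $CK^2j^{-1}e^{-cj\nu/K}\le CK\nu e^{-cj\nu/K}$. Its sum is again at most $CK^2$.
\end{proof}

Let $\Delta=\widetilde g-g$ and $\mathcal I=[0,(1+1/K)t_*]$. Since $\kappa_kt_*^k\le Le^{-\tau k}$, the tail $\sum_{k>K}\kappa_kt^{k-1}$ and its derivative are $\OO(K^2n^{-2})$ on $\mathcal I$. For the random part $\Delta_0(t)=\sum_{k\le K}(\widetilde\kappa_k-\kappa_k)t^{k-1}$, Lemma~\ref{lem_var} gives
\[
\E|\Delta_0(t_*)|+\E|\Delta_0'(0)|\le\frac{CK}n,\qquad
\E|\Delta_0''(t)|\le\frac{CK}n\min\Bigl\{K,\frac1{|1-t/t_*|}\Bigr\}^2\quad(t\in\mathcal I).
\]
Put $D_1=\sup_{\mathcal I}|\Delta'|$. Integrating the last bound over $\mathcal I$, we find
\[
\E|\Delta(t_*)|\le CK/n,\qquad\E D_1\le CK^2/n=\oo(1/K).
\]
By Markov's inequality, there is an event of probability at least $1-\alpha$ on which $|\Delta(t_*)|\le CK/n$ and $D_1\le CK^2/n$.

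On this event, since $g''\ge c$, the derivative $\widetilde g'$ is negative on $(0,t_*-CD_1)$ and nonnegative at $t_*+CD_1\in\mathcal I$. Hence $|\widetilde t-t_*|\le CD_1$. By convexity, $|g'|\le|g'(\widetilde t\,)|\le D_1$ between $t_*$ and $\widetilde t$. Therefore
\[
|\widetilde\sE-\sE|\le|\Delta(t_*)|+2D_1|\widetilde t-t_*|\le\frac{CK}n+\frac{CK^4}{n^2}\le C\,\frac{\log n}{n\tau}.
\]
This proves the upper bound. \qed

\subsection{Proof of Theorem \ref{thm_minimax}: the lower bound}

We may assume that $\epsilon\le1/10$. Put $y=p/n$ and $\varsigma=3L\tau\le1/8$. For an integer $R\le n^\epsilon$ and $x\in[1/2,1-\varsigma]^R$, consider the prior
\begin{equation}\label{eq_prior}
\Sigma_0=I_p+\sum_{i=1}^Rh_i\ub_i\ub_i^\top,\qquad h_i=\sqrt y\,x_i,\qquad\ub_i\ \text{i.i.d. }\mathcal N(0,I_p/p).
\end{equation}
The marginal law $P_x$ of the data matrix is the law of $N+T_x$. Here $T_x=\sum_i\sqrt{h_i}\,\ub_i\gb_i^\top$, the $\gb_i$ are $\mathcal N(0,I_n)$, $N$ is a standard Gaussian matrix, and all these variables are independent.

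\medskip\noindent\emph{Step 1: the edge under the prior.}
Let $t_{\mathrm I}=1/(1+\sqrt y)$, which is the value of $t_*$ for the identity matrix. We claim that with prior probability $1-\oo(1)$ we have $\Sigma_0\in\cS(\tau)$ and
\begin{equation}\label{eq_edgeprior}
\sE=\sE(x)+\oo\Bigl(\frac1{n\varsigma}\Bigr),\qquad
\sE(x):=(1+\sqrt y)^2+\frac1{n\,t_{\mathrm I}^2\sqrt y}\sum_{i=1}^R\frac{x_i}{1-x_i}.
\end{equation}
The Gram matrix of the $\ub_i$ differs from $I_R$ by $\OP(R/\sqrt n)$ in Frobenius norm. So the eigenvalues of $\Sigma_0$ other than $1$ are $1+\sqrt y\,x_i'$, with $\max_i|x_i'-x_i|=\OP(R/\sqrt n)=\oP(\varsigma)$. Note that $1-(1+\sqrt y\,x_i')t_{\mathrm I}=t_{\mathrm I}\sqrt y\,(1-x_i')$ and $t_{\mathrm I}\sqrt y\ge1/L$.

Write $g=g_{\mathrm I}+\psi$, where $g_{\mathrm I}$ corresponds to the identity matrix. For $|t-t_{\mathrm I}|\le c\varsigma$ we have $|\psi'(t)|\le CR/(n\varsigma^2)=\oo(\varsigma)$. Since $g_{\mathrm I}'(t_{\mathrm I})=0$ and $g_{\mathrm I}''\ge c$,
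\[
|t_*-t_{\mathrm I}|\le\frac{CR}{n\varsigma^2},\qquad
\sE=g(t_{\mathrm I})+\OO\Bigl(\frac{R^2}{n^2\varsigma^4}\Bigr)=\sE(x')+\oo\Bigl(\frac1{n\varsigma}\Bigr).
\]
Also $\sE(x')-\sE(x)=\OP(R^2n^{-3/2}\varsigma^{-2})=\oP(1/(n\varsigma))$. Finally, $1-\sigma_1t_*\ge\varsigma/L-\oo(\varsigma)\ge\tau$ and $1\le\sigma_p\le\sigma_1\le1+\sqrt L\le L$. This proves the claim.

\medskip\noindent\emph{Step 2: the speed of the data law.}
Let $x(s)=x(0)+sv$, $0\le s\le1$, be a segment in $[1/2,1-\varsigma]^R$. Put $e_j(s)=\sum_iv_ix_i(s)^{j-1}$. We claim that
\begin{equation}\label{eq_TV}
\|P_{x(1)}-P_{x(0)}\|_{\mathrm{TV}}\le C\sup_{0\le s\le1}\Bigl(\sum_{j\ge1}j\,e_j(s)^2\Bigr)^{1/2}+\oo(1).
\end{equation}
Take $|\varphi|\le1$ and let $\Phi$ be as in \eqref{eq_hermite}, so that $\int\varphi\,\dd P_x=\E\Phi(T_x)$. All derivatives of $\Phi$ are bounded. Let $\cD=\partial^\top\partial/\sqrt{np}$, an $n\times n$ matrix of commuting differential operators, and put
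\[
I_{i,j}=\E\bigl[\bigl((\gb_i^\top\cD^j\gb_i)\Phi\bigr)(T_x)\bigr].
\]
Gaussian integration by parts in $\ub_i$ gives, for $j\ge0$,
\[
\E\bigl[\bigl((\ub_i^\top\partial\,\cD^j\gb_i)\Phi\bigr)(T_x)\bigr]=\sqrt{h_i/y}\;I_{i,j+1}.
\]
The case $j=0$ shows that $\partial_{x_i}\E\Phi(T_x)=I_{i,1}/2$. Integrating by parts in $\gb_i$, and then using the last display, gives the recursion
\[
I_{i,j}=\E\bigl[((\tr\cD^j)\Phi)(T_x)\bigr]+x_iI_{i,j+1}.
\]
We iterate it $d=\lfloor\sqrt n\rfloor$ times and obtain
\begin{equation}\label{eq_speed}
2\,\frac{\dd}{\dd s}\E\Phi(T_{x(s)})
=\E\Bigl[\Bigl(\sum_{j=1}^de_j(s)\tr\cD^j\Bigr)\Phi(T_{x(s)})\Bigr]+\sum_{i=1}^Rv_ix_i(s)^dI_{i,d+1}.
\end{equation}

Identify a differential operator with its polynomial symbol. Lemma~\ref{lem_fischer} with $B=I$, together with $\E|\gb|^{2j}\le p^je^{j^2/p}$, shows that $\|\tr\cD^j\|_{\mathcal F}^2\le Cj$ for $j\le d+1$. By orthogonality and \eqref{eq_hermite}, the first term on the right of \eqref{eq_speed} is at most $C(\sum_jje_j(s)^2)^{1/2}$ in absolute value.

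For a fixed vector $b$, orthogonal invariance and nonnegativity of the coefficients give
\[
\|b^\top\cD^{j}b\|_{\mathcal F}=|b|^2\|(\cD^j)_{11}\|_{\mathcal F}\le|b|^2\|\tr\cD^j\|_{\mathcal F}.
\]
Thus $|I_{i,d+1}|\le Cn^2$, and the second term in \eqref{eq_speed} is $\OO(Rn^2e^{-\varsigma d})=\oo(1)$. Integrating over $s$ proves \eqref{eq_TV}.

\medskip\noindent\emph{Step 3: choice of the segment.}
Let $J$ be the largest integer with $(6e)^J\le n^{\epsilon/8}$, so that $J\asymp\log n$. Define nodes and Lagrange weights by
\[
\bar x_l=1-\varsigma(2+l/J),\qquad\omega_l=\prod_{k\ne l}\frac{1-\bar x_k}{\bar x_l-\bar x_k},\qquad1\le l\le J .
\]
Then
\[
\sum_l|\omega_l|\le\sum_l\frac{(3J)^{J-1}}{(l-1)!\,(J-l)!}=\frac{(6J)^{J-1}}{(J-1)!}\le(6e)^J\le n^{\epsilon/8}.
\]
The interpolation error formula for $x\mapsto(1-xu)^{-1}$, evaluated at $x=1$, gives
\[
\sum_{l=1}^J\frac{\omega_l}{1-\bar x_lu}=\frac1{1-u}\Bigl(1-\prod_{l=1}^J\frac{(1-\bar x_l)u}{1-\bar x_lu}\Bigr)=\frac{1-\E u^{\mathsf N}}{1-u},\qquad|u|<1 .
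\]
Here $\mathsf N$ is a sum of $J$ independent geometric variables on $\{1,2,\dots\}$ with means $(1-\bar x_l)^{-1}\asymp1/\varsigma$. Comparing coefficients, we get
\begin{equation}\label{eq_tail}
\sum_l\omega_l\bar x_l^{\,j-1}=\PP(\mathsf N\ge j),\qquad
\sum_{j\ge1}j\,\PP(\mathsf N\ge j)=\frac{\E[\mathsf N(\mathsf N+1)]}2\asymp\frac{J^2}{\varsigma^2}.
\end{equation}

Let $\beta\in(0,1)$ be a small constant and let $R_0=\lceil n^{\epsilon/2}\rceil$. Form $x(0)$ from $R_0$ copies of each node, so that $R=JR_0\le n^\epsilon$. Give each copy of $\bar x_l$ the velocity $\beta\varsigma\omega_l/(JR_0)$. Then $\max_i|v_i|=\oo(\varsigma)$, so the segment stays in $[1-4\varsigma,1-\varsigma]^R$. Moreover, $|v|^2\le\varsigma^2n^{-\epsilon/4}$, and
\[
e_j(0)=\frac{\beta\varsigma}J\,\PP(\mathsf N\ge j),\qquad|e_j(s)-e_j(0)|\le Cj(1-\varsigma)^j\varsigma^2n^{-\epsilon/4}.
\]
Together with \eqref{eq_tail}, this gives, uniformly in $s$,
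\begin{equation}\label{eq_twospeeds}
\sum_jj\,e_j(s)^2\le C\beta^2+\oo(1),\qquad\sum_jj\,e_j(s)\ge\frac{c\beta J-\oo(1)}\varsigma .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We have $\frac{\dd}{\dd s}\sum_ix_i/(1-x_i)=\sum_iv_i(1-x_i)^{-2}=\sum_jje_j(s)$. By \eqref{eq_twospeeds},
\[
\ell:=\sE(x(1))-\sE(x(0))\ge c\beta\,\frac{\log n}{n\tau}.
\]
By \eqref{eq_TV} and \eqref{eq_twospeeds}, we can fix $\beta$ so that $\|P_{x(1)}-P_{x(0)}\|_{\mathrm{TV}}\le(1-2\alpha)/4$ for all large $n$.

Consider a confidence interval with coverage at least $1-\alpha$ on $\cS(\tau)$. By Step~1, for $s=0,1$ it meets the $\ell/4$-neighborhood of $\sE(x(s))$ with $P_{x(s)}$-probability at least $1-\alpha-\oo(1)$. Under $P_{x(0)}$ it therefore meets both neighborhoods with probability at least $\frac34(1-2\alpha)-\oo(1)$, and then its length is at least $\ell/2$. The prior gives mass $1-\oo(1)$ to $\cS(\tau)$, so this event has probability at least $1/2-\alpha$ for some $\Sigma_0\in\cS(\tau)$. This proves the assertion on confidence intervals. Applying it to the intervals $[T-x,T+x]$ gives $\mathcal R_{n,p}(\tau,\alpha)\ge\ell/4$. \qed

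\subsection{Proof of Theorem \ref{thm_clt}}

We work on the events of Lemma~\ref{lem_KY}(i) and Proposition~\ref{prop_Z}(i), whose intersection has probability $1-\oo(1)$. A quantity is called \emph{negligible} if it is $\OO(n^{-c})$ there for some $c>0$. Multiplication by a power of $K$ preserves this property. Put $\bar t_i=\min(t_i,t_*)$ for $i\le r$.

\medskip\noindent\emph{Step 1: the leading eigenvalues.}
By interlacing,
\begin{equation}\label{eq_nonout}
|\mu_i-\sE|\le n^{-1/2}\quad(r<i\le r_0+1),\qquad\mu_i\ge\sE-n^{-1/2}\quad(i\le r).
\end{equation}
For $i\le r$, define $s_i\in(0,t_*]$ by $g(s_i)=\max(\mu_i,\sE)$. Since $g(0\pm)=\pm\infty$, Proposition~\ref{prop_Z}(i) shows that $g(t)>\mu_1^0$ for positive $t\in\mathbb D$, and $g(t)<\mu_n^0$ for negative $t\in\mathbb D$.

Let $t\in\mathbb D$ be positive, with $\min_i|t-t_i|>2n^{-1/4}$. By \eqref{eq_inertia}, \eqref{eq_M0} and Proposition~\ref{prop_Z}(i), the number of $\mu_j$ exceeding $g(t)$ equals $\#\{i:t_i<t\}$. Both $(s_i)$ and $(t_i)$ are nondecreasing, so $s_i<t$ if and only if $t_i<t$. The excluded values of $t$ in $(0,t_*]$ have total length $\OO(\delta+n^{-1/4})$. Hence
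\begin{equation}\label{eq_si}
s_i-\bar t_i\quad\text{is negligible for every }i\le r .
\end{equation}

\medskip\noindent\emph{Step 2: the effect of the spikes and of winsorizing.}
Put $\widehat Z(t)=ng'(t)\{\widehat m(g(t))+t\}$. Among the $r+1$ radii $(1-2l/K)t_*$, $1\le l\le r+1$, choose a radius $\rho$ at distance at least $t_*/K$ from every $t_i$. By \eqref{eq_diff} and \eqref{eq_walk}, $|g(t)-\sE|\ge cK^{-2}$ for $0<|t|\le\rho$. All $\bar\mu_j$ lie in $[\mu_n^0,\sE+n^{-1/2}]$. By \eqref{eq_disc} and Step~1, $\widehat Z$ is therefore analytic on $|t|\le\rho$. By \eqref{eq_det},
\begin{equation}\label{eq_ZZ}
\widehat Z(t)-Z(t)=-\partial_t\log\det M(g(t))+\sum_{i=1}^{r_0}\partial_t\log\frac{g(t)-\mu_i}{g(t)-\mu_{r_0+1}} .
\end{equation}

We evaluate the right side on $|t|=\rho$. The annulus $\bigl||t|-\rho\bigr|\le t_*/(2K)$ is contained in $\mathbb D$. On it, \eqref{eq_M0} gives
\[
\det M(g(t))=(1+\OO(Kn^{-1/4}))\prod_{i\le r}c_i(t)(t_i-t).
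\]
By Cauchy's estimate, the first term in \eqref{eq_ZZ} equals $\sum_{i\le r}\{(t_i-t)^{-1}-\sigma_i/(1-\sigma_it)\}$, up to a negligible error.

In the second term, \eqref{eq_nonout} allows us to replace $\mu_i$ by $\sE$ for $i>r$, and by $g(s_i)$ for $i\le r$, again with negligible error. By \eqref{eq_diff},
\[
\partial_t\log(g(t)-g(s))=-\frac1{s-t}-\frac1t-\partial_t\Lambda(s,t).
\]
The $s$-derivative of the right side is $\OO(K^2)$ for $s$ between $s_i$ and $\bar t_i$. So \eqref{eq_si} allows us to replace $s_i$ by $\bar t_i$. Collecting terms, we find that $\widehat Z-Z-\sum_{i\le r}B_i$ is negligible uniformly on $|t|=\rho$, where
\[
B_i(t)=\frac1{\max(t_i,t_*)-t}-\frac{\sigma_i}{1-\sigma_it}+\partial_t\Lambda(t_*,t)-\partial_t\Lambda(\bar t_i,t).
\]

Each $B_i$ is analytic and $\OO(K)$ on $|t|\le\rho$, and $(t_*/\rho)^{2K}\le C$. Cauchy's formula and Lemma~\ref{lem_renewal} now give, for every weight $w$,
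\begin{equation}\label{eq_LZhat}
\cL_w\widehat Z=\cL_wZ+\sum_{i\le r}\bigl\{W_w(\min(1,\widetilde\sigma_it_*))+W_w(1)-W_w(\bar t_i/t_*)\bigr\}+\oo(K).
\end{equation}
Here we used $\cL_w[(s-t)^{-1}]=W_w(t_*/s)$ and $W_w(q_i)=\OO(1)$. In particular, $\cL_w\widehat Z=\OP(K)$ by Proposition~\ref{prop_Z}(ii).

\medskip\noindent\emph{Step 3: linearization of the free cumulants.}
Write $-\widehat m(g(t))=t(1+\zeta(t))$. The function $\zeta$ is analytic on $|t|\le\rho$, and $\widehat Z=-ntg'\zeta$. On $|t|=\rho$ we have $|tg'(t)|\ge c/K$ and $|\widehat Z|\le2n^{1/8}$. By the maximum principle, $|\zeta|\le CKn^{-7/8}$ on the whole disc.

Let $\mathsf g(u)=1/u+\sum_{k\ge1}\widehat\kappa_ku^{k-1}$, so that $\mathsf g(t(1+\zeta(t)))=g(t)$ for small $t$. For $k\ge2$, the number $(k-1)\widehat\kappa_k$ is the residue of $u^{1-k}\mathsf g'(u)$ at zero. Substituting $u=t(1+\zeta(t))$ gives
\[
\widehat\kappa_k-\kappa_k=\frac1{2\pi\ii(k-1)}\oint_{|t|=\rho}t^{1-k}g'(t)\bigl\{(1+\zeta(t))^{1-k}-1\bigr\}\dd t .
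\]
Expanding to first order in $\zeta$, we obtain
\begin{equation}\label{eq_lin}
nt_*^k(\widehat\kappa_k-\kappa_k)=t_*^k[t^{k-1}]\widehat Z+\OO(n^{-1/2})=\OO(n^{1/8}),\qquad k\le2K .
\end{equation}
This also holds for $k=1$, because $\zeta'(0)=\widehat\kappa_1-\kappa_1$.

\medskip\noindent\emph{Step 4: the pilot values.}
Let $x\ge\sE+K^{-3}/2$, and write $x=g(t)$ with $t\in(0,t_*)$. Then $t_*-t\ge cK^{-3/2}$, so $t\in\mathbb D$ and $|g'(t)|\ge cK^{-3/2}$. Thus $n^{-1}\tr(\cQ_0-x)^{-1}+t$ is negligible. By interlacing,
\[
\bigl|\widehat m(x)-n^{-1}\tr(\cQ_0-x)^{-1}\bigr|\le Cr_0K^3/n .
\]
Hence $-\widehat m(x)-t$ is negligible, uniformly in $x$.

Since $g''\ge c$, the inverse of $g$ on $(0,t_*]$ is H\"older continuous with exponent $1/2$. By \eqref{eq_nonout} and \eqref{eq_si},
\[
\widehat t_0=t_*+\OO(K^{-3/2}),\qquad\widehat t_i=\bar t_i+\OO(K^{-3/2})\quad(i\le r),
\]
and $\widehat t_i-\widehat t_0$ is negligible for $r<i\le r_0$. Also $0<\widehat t_i\le\widehat t_0$, $W(1)=0$, and $|W'|\le CK^2$ on $[0,1]$. Therefore
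\begin{equation}\label{eq_corr}
\sum_{i\le r_0}W(\widehat t_i/\widehat t_0)=\sum_{i\le r}W(\bar t_i/t_*)+\OO(K^{1/2}).
\end{equation}

\medskip\noindent\emph{Step 5: minimization.}
Put
\[
\Delta(t)=\widehat g(t)-g(t)=\sum_kw_0(k/K)(\widehat\kappa_k-\kappa_k)t^{k-1}+\sum_{k>K}(w_0(k/K)-1)\kappa_kt^{k-1}.
\]
For $|t/t_*-1|\le2/K$ and $l\le3$, the $l$-th derivative of the last sum is $\OO(K^le^{-\tau K})=\OO(K^l/n)$. By \eqref{eq_lin}, $|\Delta^{(l)}|\le n^{-3/4}$ on this interval. Applying \eqref{eq_LZhat} and \eqref{eq_lin} with the weights $x^lw_0(x)$, $l=0,1,2$, gives
\[
nt_*\Delta(t_*)=\cL_{w_0}\widehat Z+\OO(1),\qquad\Delta'(t_*)=\OP(K^2/n),\qquad\Delta''(t_*)=\OP(K^3/n).
\]

By Step~4, the minimization interval lies in $\{|t/t_*-1|\le2/K\}$ and contains $\{|t/t_*-1|\le1/(2K)\}$. On it, $\widehat g''\ge c$. Hence $|\widehat t-t_*|\le C|\Delta'(t_*)|=\OP(K^2/n)$, and
\[
\widehat g(\widehat t\,)=\sE+\Delta(t_*)+\OP(K^4/n^2),\qquad\widehat g''(\widehat t\,)=g''(t_*)+\OP(K^3/n).
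\]
Combining this with \eqref{eq_LZhat}, \eqref{eq_corr} and $W(1)=0$, we arrive at
\[
nt_*(\widehat\sE-\sE)=\cL_{w_0}Z+2K\mathfrak d_n+\oP(K).
\]
Proposition~\ref{prop_Z}(ii) gives $\cL_{w_0}Z/(2K)\Rightarrow\mathcal N(0,1)$. Since $0\le W\le K$ on $[0,1]$ and $\widehat t/t_*\to1$ in probability, \eqref{eq_clt} and \eqref{eq_rates} follow. The coverage statement is immediate from \eqref{eq_clt}. \qed

\subsection{Proof of Corollary \ref{cor_TW}}

By \eqref{eq_rates}, we may replace $(\widehat\sE,\widehat\gamma)$ by $(\sE,\gamma)$. For $r=0$ the claim is then Lemma~\ref{lem_KY}(iii). For $r\ge1$ we use a short form of the eigenvalue sticking argument of \citet{BKYY}.

We may take $\epsilon$ small. Put $\epsilon'=\epsilon/4$, $\eta=n^{-2/3+\epsilon'}$, $\eta_-=n^{-2/3-\epsilon'}$ and $z=\sE+\ii\eta$. By Lemma~\ref{lem_KY}(ii) and \eqref{eq_det}, with probability $1-\oo(1)$ we have $\|H(z)-H_0(t_*)\|\le Cn^{-1/3+\epsilon'}$.

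Call $x\in\R$ admissible if $|x-\sE|\le\eta$ and $\min_j|\mu_j^0-x|\ge\eta_-$. For such $x$ and all $j$,
\[
\Bigl|\frac1{\mu_j^0-x}-\frac1{\mu_j^0-z}\Bigr|\le\frac{2\eta}{|\mu_j^0-z|^2}\Bigl(1+\frac{2\eta}{\eta_-}\Bigr)\le Cn^{2\epsilon'}\im\frac1{\mu_j^0-z}.
\]
The spectral decomposition of $\cQ_0$ gives $\|H(x)-H(z)\|\le Cn^{2\epsilon'}\im\tr H(z)\le Cn^{-1/3+3\epsilon'}$. The diagonal entries of \eqref{eq_M0} at $t=t_*$ are at most $-cn^{-1/3+\epsilon}$. So $M(x)$ is negative definite, and \eqref{eq_inertia} gives
\[
\#\{j:\mu_j>x\}=\#\{j:\mu_j^0>x\}+r
\]
for all admissible $x$ simultaneously.

The coordinates of $\mathrm{TW}_1^{(k+1)}$ are almost surely distinct. Hence, with probability $1-\oo(1)$, the points $\sE+\eta$ and $\mu_j^0-\eta_-$, $j\le k$, are all admissible. It follows that $\mu_r>\sE+\eta$, and that $\mu_j^0-\eta_-<\mu_{r+j}\le\mu_j^0$ for $j\le k$. All the assertions now follow from Lemma~\ref{lem_KY}(iii). \qed

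\section{Proofs of the auxiliary results}\label{app_aux}

\subsection{Proof of Lemma \ref{lem_fischer}}

Write $B=\diag(b_a)$. Let $\pi_1,\pi_2$ be the two perfect matchings of $\{1,\dots,2j\}$ whose union is the cycle $(1,2,\dots,2j)$. For a sequence $\mathbf a$ of length $2j$, write $\mathbf a\sim\pi$ if $\mathbf a$ is constant on each pair of $\pi$. Then
\[
\tr\bigl((T^\top BT)^j\bigr)=\sum_{\mathbf a\sim\pi_1}\ \sum_{\mathbf i\sim\pi_2}\ \prod_{l=1}^{2j}b_{a_l}^{1/2}T_{a_li_l}.
\]
The Fischer inner product of two monomials counts the bijections between their factors that preserve the variables. So the squared norm equals $\sum_{\varpi}U_1(\varpi\pi_1)\,U_2(\varpi\pi_2)$, where $\varpi$ ranges over the permutations of $\{1,\dots,2j\}$ and
\[
U_1(\pi)=\sum_{\mathbf a\sim\pi_1,\ \mathbf a\sim\pi}\ \prod_lb_{a_l},\qquad U_2(\pi)=\#\{\mathbf i:\ \mathbf i\sim\pi_2,\ \mathbf i\sim\pi\}.
\]
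A permutation that preserves both $\pi_1$ and $\pi_2$ is determined by the image of one point. Thus the map $\varpi\mapsto(\varpi\pi_1,\varpi\pi_2)$ is at most $2j$-to-one. The squared norm is therefore at most $2j\sum_\pi U_1(\pi)\sum_{\pi'}U_2(\pi')$, with both sums over all perfect matchings. By Wick's formula, these sums equal $\E|B\gb|^{2j}$ and $\E(\chi_n^2)^j=\prod_{l=0}^{j-1}(n+2l)\le n^je^{j^2/n}$, respectively. \qed

\subsection{Proof of Lemma \ref{lem_renewal}}

Let $(S_j,S_j')$ be the random walk whose steps are independent copies of $(S_1,S_1')$. By \eqref{eq_walk},
\[
\Lambda(s,t)=\sum_{j\ge1}\frac1j\,\E\bigl[(s/t_*)^{S_j}(t/t_*)^{S_j'}\bigr].
\]
Put $\psi(u)=uw(u)$. The three expressions involving $\Lambda$ in the lemma, divided by $K^2$, $K$ and $K$ respectively, all have the form $\sum_{j\le2K}j^{-1}\E F_j$, with
\[
F_j=\psi(S_j/K)\,\psi(S_j'/K),\qquad F_j=\psi\bigl((S_j+S_j')/K\bigr),\qquad F_j=x^{S_j}\psi(S_j'/K).
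\]
Terms with $j>2K$ vanish because $S_j,S_j'\ge j$. In each case $\E|F_j|\le Cj/K$.

Allow $x$ to depend on $n$. It suffices to argue along subsequences on which $\nu\to\nu_\infty\in[1,1/\tau]$ and $-K\log x\to\lambda\in[0,\infty]$. The steps have uniformly bounded variance. So for fixed $u>0$ and $j=\lceil uK\rceil$, both $S_j/K$ and $S_j'/K$ tend to $\nu_\infty u$ in probability. By dominated convergence, the three sums tend to
\[
\int_0^2\psi(\nu_\infty u)^2\frac{\dd u}u,\qquad\int_0^2\psi(2\nu_\infty u)\frac{\dd u}u,\qquad\int_0^2e^{-\lambda\nu_\infty u}\psi(\nu_\infty u)\frac{\dd u}u .
\]
These equal $\int uw(u)^2\dd u$, $\int w(u)\dd u$ and $\int e^{-\lambda u}w(u)\dd u$. The last integral is also the limit of the Riemann sum $W_w(x)/K$. \qed

\subsection{Proof of Proposition \ref{prop_Z}}

We follow the leave-one-out method of \citet{BS04}, keeping every error polynomial in the distance to the real axis. In this proof $\Sigma$ stands for $\Sigma_0$. The parameters $t,s$ are non-real points with $t_*/2\le|t|,|s|\le(1-\delta/2)t_*$. Put
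\[
z=g(t),\qquad G=G(z),\qquad A=(I-t\Sigma)^{-1},\qquad\eta_t=\delta|\im t|/t_* .
\]
A check, as in $\check G$, means that $t$ is replaced by $s$. We have $\|A\|\le C$ and, by \eqref{eq_disc}, $c\eta_t\le|\im z|\le|z|\le C$.

We write $Y=\OO_*(b)$ if there is an absolute exponent $D$ such that $\|Y\|_{L^q}\le C_q\,b\,(\eta_t\eta_s)^{-D}$ for every $q$. The factor $\eta_s$ is omitted when $s$ does not occur. Such bounds can be multiplied, by H\"older's inequality. Bounds on analytic functions can be differentiated in $t$ or $s$ at points of modulus between $3t_*/4$ and $(1-\delta)t_*$, by Cauchy's estimate.

Let $y_j=\Sigma^{1/2}\zb_j/\sqrt n$, and let $G_j$ be the resolvent with the term $y_jy_j^\top$ removed. Put
\begin{gather*}
\beta_j=\frac1{1+y_j^\top G_jy_j},\qquad b_j=\frac1{1+\langle\Sigma G_j\rangle},\qquad b=\frac1{1+\E\langle\Sigma G\rangle},\\
\xi_j(B)=y_j^\top By_j-\langle\Sigma B\rangle .
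\end{gather*}
Each of $\beta_j,b_j,b$ is bounded by $|z|/|\im z|$. We use the standard identities
\begin{gather}
G=G_j-\beta_jG_jy_jy_j^\top G_j,\qquad\sum_j\beta_j=-z\tr(\cQ_0-z)^{-1},\label{eq_rank}\\
\tr B+z\tr GB=\sum_j\beta_j\,y_j^\top G_jBy_j\qquad\text{for every matrix }B.\label{eq_basic}
\end{gather}
If $B$ and $u$ are independent of $y_j$, the conditional $L^q$ norms of $\xi_j(B)$ and $u^\top y_j$ are at most $C_q\|B\|n^{-1/2}$ and $C_q|u|n^{-1/2}$; see \citet[Lemma B.26]{BS10} for the former. In particular,
\begin{equation}\label{eq_beta}
\beta_j=b_j-b_j^2\,\xi_j(G_j)+\OO_*(n^{-1}).
\end{equation}

\medskip\noindent\emph{Step 1: one resolvent.}
We show that, for deterministic unit vectors $u,v$,
\begin{equation}\label{eq_iso}
u^\top(zG+A)v=\OO_*(n^{-1/2}),\qquad\beta_j,\,b_j=zt+\OO_*(n^{-1/2}).
\end{equation}
By \eqref{eq_rank}, $u^\top(G-G_j)v=\OO_*(n^{-1})$. Burkholder's inequality then gives $u^\top(G-\E G)v=\OO_*(n^{-1/2})$. Averaging over a basis gives the same bound for $\langle\Sigma(G-\E G)\rangle$. Hence $\beta_j,b_j=b+\OO_*(n^{-1/2})$.

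Put $t_\circ=b/z$ and $A_\circ=(I-t_\circ\Sigma)^{-1}$. Since $1/t_\circ=z+z\E\langle\Sigma G\rangle$, we have $\im(1/t_\circ)/\im z\ge1$, and so $\|A_\circ\|=\OO_*(1)$. Take $B=vu^\top A_\circ$ in \eqref{eq_basic}. Each summand is $\OO_*(n^{-1})$, so we may replace $\beta_j$ by $b$ and take expectations. This gives
\[
u^\top A_\circ v+z\,\E u^\top A_\circ Gv=zt_\circ\,\E u^\top A_\circ\Sigma Gv+\OO_*(n^{-1/2}).
\]
That is, $\|z\E G+A_\circ\|=\OO_*(n^{-1/2})$. Substituting into the formula for $1/t_\circ$ gives $g(t_\circ)=z+\OO_*(n^{-1/2})$.

If $|g(t_\circ)-z|\le|\im z|/2$, then $t_\circ=-m(g(t_\circ))$ by uniqueness. The Lipschitz bound for a Stieltjes transform gives $|t_\circ-t|\le4|\im z|^{-2}|g(t_\circ)-z|$. Otherwise the same inequality holds because $|t_\circ|,|t|\le1/|\im z|$. This proves \eqref{eq_iso}.

\medskip\noindent\emph{Step 2: two resolvents.}
For a bounded deterministic matrix $F$ commuting with $\Sigma$, put $\mathcal T(F)=z\check z\langle G\Sigma\check GF\rangle$. Take $B=\Sigma\check GFA$ in \eqref{eq_basic}. By \eqref{eq_rank} and \eqref{eq_iso},
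\begin{align*}
y_j^\top G_j\Sigma\check GFAy_j
&=y_j^\top G_j\Sigma\check G_jFAy_j-\check\beta_j\,(y_j^\top G_j\Sigma\check G_jy_j)(y_j^\top\check G_jFAy_j)\\
&=\langle G\Sigma\check GFA\Sigma\rangle+s\langle G\Sigma\check G\Sigma\rangle\langle\Sigma A\check AF\rangle+\OO_*(n^{-1/2}).
\end{align*}
Multiply \eqref{eq_basic} by $\check z/n$ and use $A-tA\Sigma=I$. We obtain
\[
\mathcal T(F)=\bigl(1+ts\mathcal T(\Sigma)\bigr)\langle\Sigma A\check AF\rangle+\OO_*(n^{-1/2}).
\]
Now $a(t,s)=ts\langle\Sigma^2A\check A\rangle$, and $|1-a(t,s)|\ge\delta/2$ by \eqref{eq_walk}. Solving first for $F=\Sigma$, we find
\begin{equation}\label{eq_two}
\mathcal T(F)=\frac{\langle\Sigma A\check AF\rangle}{1-a(t,s)}+\OO_*(n^{-1/2}).
\end{equation}

Let $\mathsf k_4$ be the fourth cumulant of the entries, and put
\[
\Upsilon(t,s)=\frac1n\sum_{l=1}^p(t\Sigma A)_{ll}(s\Sigma\check A)_{ll},\qquad\Gamma=2\Lambda+\mathsf k_4\Upsilon .
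\]
Write $\E_j$ for expectation over $y_j$, and $\partial_1,\partial_2$ for the derivatives in the two arguments. The covariance formula for quadratic forms reads
\[
n^2\E_j[\xi_j(G_jA)\xi_j(\check G_j)]=2\tr(\Sigma G_jA\Sigma\check G_j)+\mathsf k_4\sum_l(\Sigma^{1/2}G_jA\Sigma^{1/2})_{ll}(\Sigma^{1/2}\check G_j\Sigma^{1/2})_{ll}.
\]
By transposition, $\tr(\Sigma GA\Sigma\check G)=\tr(G\Sigma\check GA\Sigma)$. Using \eqref{eq_iso}, \eqref{eq_two} and $\partial_t(t\Sigma A)=\Sigma A^2$, we get
\begin{align}
n\,b_j\check b_j\,\E_j[\xi_j(G_jA)\xi_j(\check G_j)]&=t\,\partial_1\Gamma(t,s)+\OO_*(n^{-1/2}),\label{eq_cov}\\
\beta_j^2\,y_j^\top G_jA\Sigma G_jy_j&=t\,\partial_1\Lambda(t,t)+\OO_*(n^{-1/2}).\label{eq_second}
\end{align}

\medskip\noindent\emph{Step 3: an equation for $Z$.}
Let $U=\tr(\cQ_0-z)^{-1}+nt$, so that $Z=g'U$. Take $B=A$ in \eqref{eq_basic} and use \eqref{eq_rank}. Since $\tr A=p+n(zt-1)$ and $p+z\tr G=n+z\tr(\cQ_0-z)^{-1}$, we obtain the exact identity
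\[
U\bigl(z+z\langle GA\Sigma\rangle\bigr)=\sum_j\beta_j\xi_j(G_jA)+\frac1n\sum_j\beta_j^2\,y_j^\top G_jA\Sigma G_jy_j .
\]
By \eqref{eq_iso}, the bracket on the left equals $z-\langle\Sigma A^2\rangle=-tg'(t)$, up to $\OO_*(n^{-1/2})$. With \eqref{eq_second}, this gives
\begin{equation}\label{eq_loop}
-tZ(t)=\sum_j\beta_j\xi_j(G_jA)+t\,\partial_1\Lambda(t,t)+(1+|U|)\,\OO_*(n^{-1/2}).
\end{equation}

We claim that $U=\OO_*(1)$. First, $U=-z^{-1}\sum_j(\beta_j-zt)=\OO_*(n^{1/2})$. By \eqref{eq_beta} and \eqref{eq_cov}, the sum in \eqref{eq_loop} has expectation $-t\partial_1\Gamma(t,t)+\OO_*(n^{-1/2})$. As $|g'(t)|\ge c\delta$, it follows that $\E U=\OO_*(1)$. Next, \eqref{eq_rank} and \eqref{eq_beta} give
\begin{equation}\label{eq_trace}
\tr G=\bigl\{\tr G_j-b_j\langle\Sigma G_j^2\rangle\bigr\}-\partial_z\bigl[b_j\xi_j(G_j)\bigr]+\OO_*(n^{-1}).
\end{equation}
The term in braces does not depend on $y_j$, and the rest is $\OO_*(n^{-1/2})$. Burkholder's inequality gives $U-\E U=\OO_*(1)$, which proves the claim. Consequently,
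\begin{equation}\label{eq_mean}
Z(t)=\OO_*(1),\qquad\E Z(t)=\mathfrak b(t)+\OO_*(n^{-1/2}),
\end{equation}
where
\[
\mathfrak b(t)=\partial_1(\Gamma-\Lambda)(t,t)=\frac12\frac{\dd}{\dd t}\bigl\{\Lambda(t,t)+\mathsf k_4\Upsilon(t,t)\bigr\}.
\]

\medskip\noindent\emph{Step 4: proof of (i).}
We exclude eigenvalues by means of the expansion \eqref{eq_mean}, in the spirit of \citet{HT}. Put $\rho_l=(1-l\delta)t_*$. Fix an integer $D\ge1$ that exceeds all the exponents implicit in the finitely many $\OO_*$ bounds of this proof. The constant $\epsilon_0$ will be small relative to $D$. On $|t|=\rho_l$ we have $|\rho_l^2-t^2|=2\rho_l|\im t|$. So the factor $(\rho_l^2-t^2)^D$ cancels the singularity of an $\OO_*$ bound at the real axis.

By \eqref{eq_disc}, the poles of $Z$ in $|t|\le\rho_1$ are real. Each eigenvalue $\mu_j^0=g(u_j)$ with $|u_j|<\rho_1$ contributes a residue $-1$ at $u_j$. Hence
\[
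\sum_{j:\,|u_j|<\rho_1}(\rho_1^2-u_j^2)^D=-\frac1{2\pi\ii}\oint_{|t|=\rho_1}(\rho_1^2-t^2)^DZ(t)\,\dd t .
\]
The function $\mathfrak b$ is analytic on the disc. By \eqref{eq_mean}, the right side has expectation $\OO(n^{-1/2}\delta^{-D})$. All terms on the left are nonnegative, and a pole in $[-\rho_2,\rho_2]$ contributes at least $(c\delta)^D$. So the probability that such a pole exists is $\OO(n^{-1/2}\delta^{-2D})=\oo(1)$.

Let $\Omega$ be the event that there is no such pole. On $\Omega$, the function $Z$ and the entries of $H(g(t))-H_0(t)$ are analytic on $|t|\le\rho_2$. For any $F$ analytic there, Cauchy's formula applied to $(\rho_2^2-t^2)^DF(t)$ gives
\[
\sup_{\mathbb D}|F|\le C\delta^{-D-1}\oint_{|t|=\rho_2}|\im t|^D\,|F(t)|\,|\dd t| .
\]
For $F=Z$, the right side has expectation $\OO(\delta^{-2D-1})$ by \eqref{eq_mean}. For the entries of $H(g(t))-H_0(t)$, it has expectation $\OO(n^{-1/2}\delta^{-2D-1})$ by \eqref{eq_det} and \eqref{eq_iso}. Markov's inequality proves (i) when $\epsilon_0$ is small.

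\medskip\noindent\emph{Step 5: proof of (ii).}
Let $P_k$ be the Taylor polynomial of degree $k-1$ of $(\rho_2^2-t^2)^{-D}$, and put
\[
\phi(t)=\frac{(\rho_2^2-t^2)^D}{2\pi\ii}\sum_kw(k/K)\,t_*^k\,t^{-k}P_k(t),\qquad T=\oint_{|t|=\rho_2}Z(t)\phi(t)\,\dd t .
\]
Since $(\rho_2^2-t^2)^DP_k(t)=1+\OO(t^k)$, we have $\oint F\phi=\cL_wF$ for every $F$ analytic on $|t|\le\rho_2$. Thus $T=\cL_wZ$ on $\Omega$. On the circle, $|\phi(t)|\le CK^{D+1}|\im t|^D$. So $T$ is defined on the whole probability space, and integrating an $\OO_*(b)$ term against $\phi$ gives a term of size $\OO(b\delta^{-C})$ in every $L^q$. By conjugation symmetry, $T$ is real.

Define $T_j$ in the same way as $T$, with $\tr G$ replaced by the term in braces in \eqref{eq_trace}. Then $T_j$ is real and independent of $y_j$. In every $L^q$,
\[
T-T_j=-\oint\partial_s\bigl[\check b_j\xi_j(\check G_j)\bigr]\phi(s)\,\dd s+\OO(n^{-1}\delta^{-C})=\OO(n^{-1/2}\delta^{-C}).
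\]
Let $|\theta|\le1$. Expand $e^{\ii\theta T}$ to first order about $T_j$, and expand $\beta_j$ by \eqref{eq_beta}. Since $\E_j\xi_j(G_jA)=0$,
\[
\E\bigl[\beta_j\xi_j(G_jA)e^{\ii\theta T}\bigr]
=\E\Bigl[e^{\ii\theta T_j}b_j\xi_j(G_jA)\bigl\{-b_j\xi_j(G_j)+\ii\theta(T-T_j)\bigr\}\Bigr]+\OO_*(n^{-3/2}\delta^{-C}).
\]
Now apply \eqref{eq_cov} and its derivative in $s$, and replace $\E e^{\ii\theta T_j}$ by $\E e^{\ii\theta T}$. The last display becomes
\[
-\frac tn\Bigl\{\partial_1\Gamma(t,t)+\ii\theta\oint\partial_1\partial_2\Gamma(t,s)\phi(s)\,\dd s\Bigr\}\E e^{\ii\theta T}+\OO_*(n^{-3/2}\delta^{-C}).
\]
Sum over $j$, insert the result into \eqref{eq_loop}, and integrate against $\phi(t)$. We obtain
\[
\E[Te^{\ii\theta T}]=(\mathfrak m+\ii\theta\mathfrak v)\,\E e^{\ii\theta T}+\OO(n^{-1/2}\delta^{-C}),\qquad
\mathfrak m=\cL_w\mathfrak b,\quad\mathfrak v=(\cL_w\otimes\cL_w)\,\partial_1\partial_2\Gamma .
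\]
The exponent $C$ depends only on $D$, so the error is $\oo(1)$ when $\epsilon_0$ is small.

The coefficient of $t^ks^l$ in $\Upsilon$ is at most $L\sigma_1^{k+l}$. Hence $\Upsilon$ contributes $\OO(1)$ to both $\mathfrak m$ and $\mathfrak v$. By Lemma~\ref{lem_renewal},
\[
\mathfrak m/K\to\mathfrak m_\infty:=\frac12\int w(x)\dd x,\qquad\mathfrak v/K^2\to\mathfrak v_\infty:=2\int xw(x)^2\dd x .
\]
The characteristic function $\chi(\theta)=\E e^{\ii\theta T/K}$ therefore satisfies
\[
\chi'(\theta)=(\ii\mathfrak m_\infty-\theta\mathfrak v_\infty)\chi(\theta)+\oo(1),
\]
uniformly on compact sets. Since $\chi(0)=1$, it converges to $\exp(\ii\theta\mathfrak m_\infty-\theta^2\mathfrak v_\infty/2)$. As $\PP(\Omega)\to1$, this proves (ii). \qed

\end{document}
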